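# Multiclass Classification using Diluted Bandit Feedback and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Under diluted bandit feedback, a learner proposes a set of at most $m$ out of $k$ labels and is told only whether the true label is in the set. This paper asks how much memory the learner needs in order to benefit from large sets. We consider i.i.d. data in the unit ball of $\mathbb R^d$, separated with unit margin by a matrix of squared Frobenius norm at most $kd$. We show that a learner with $s$ bits of memory needs

$$\tilde\Theta\left(\frac{k^2d}{\min\{m,\;1+s/d^2\}}\right)$$

rounds to reach a small constant mistake rate. This holds for all $m\le k/2$, provided that $d\ge\mathrm{polylog}\,k$ and the memory can hold a weight matrix. Thus, with $d^2$ bits, sets are no more useful than single labels, and each further useful label costs about $d^2$ bits. The lower bound is unconditional and holds for any adaptively chosen yes/no question about the label.

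## 1 Introduction

In online multiclass classification with full information, the Perceptron learns a linear classifier while storing nothing but its weight matrix. With bandit feedback [Kakade et al., 2008], the learner finds out only whether its guess was right. For separable data this multiplies the optimal number of mistakes by $\tilde\Theta(k)$ [Daniely and Helbertal, 2013].

Batra and Manwani [2021] introduced diluted bandit feedback, in which the learner guesses $m$ labels and receives one bit for the whole set. Their algorithm MC-DBF also stores only a weight matrix. The mistake bound they state, $\mathcal O(T^{1-1/(m+2)})$, worsens as $m$ grows. Set prediction has also been studied with full information [Moran et al., 2023]. Erez and Koren [2025] study it with *undiluted* (semi-bandit) feedback, where a successful set reveals which label was right.

Large sets ought to help. A random set of $k/2$ labels yields a full bit, whereas a random single label yields only about $(\log k)/k$ bits. However, the bit is ambiguous when it arrives, and the learner may have to keep the example until it can be interpreted. We show that this is unavoidable and determine its cost. The key contributions are as follows.

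- We give an algorithm that uses sets of size $r$ and $\tilde{\mathcal O}(kd+rd^2)$ bits, and learns in $\tilde{\mathcal O}(k^2d/r)$ rounds (Theorem 6).
- We prove that every $s$-bit learner needs $\tilde\Omega\big(k^2d/(Q+s/d^2)\big)$ rounds, even if it may ask any question with $Q$ answers about each label (Theorem 12).
- We deduce the tradeoff in the abstract (Corollary 13). Compared with undiluted feedback, dilution costs a factor $\tilde\Theta(m)$ with $d^2$ bits of memory. It costs only logarithmic factors with $\tilde{\mathcal O}(kd+md^2)$ bits (Corollary 14).

Memory-sample lower bounds are known for parity [Raz, 2016], correlation detection [Dagan and Shamir, 2018] and tensor PCA [Dudeja and Hsu, 2024]. For linear regression, subquadratic memory costs a factor that grows with the required precision [Sharan et al., 2019; OpenAI, 2026]. The closest result for classification is that of Brown et al. [2022]: learning sparse multiclass linear classifiers from $n\ge k$ labelled examples takes $\tilde\Omega(k^2d/n)$ bits. That bound never exceeds the size of a dense weight matrix. Ours stays tight up to $kd^2$ bits, which is about $d$ times that size.

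Our hard distribution is a mixture of $k$ Gaussians. Without labels, such mixtures are believed to have a gap between about $kd$ samples for unrestricted algorithms and $k^2d$ for efficient ones [Lesieur et al., 2016; Banks et al., 2018; Even et al., 2024]. Our learner also asks adaptive questions about the labels, which let it learn any few chosen classes quickly. The main technical point is to show that it cannot learn most classes quickly.

## 2 Problem Setting: Diluted Bandit Feedback with Bounded Memory

Throughout, $1\le m\le k/2$ and $\Lambda=\log(kd)$, with natural logarithms. A tilde hides powers of $\Lambda$, and $\lesssim$ hides an absolute constant. The letter $C$ denotes a sufficiently large absolute constant. We write $\mathbf e_j$ for the $j$-th basis vector of $\mathbb R^k$.

**Definition 1 (Linear Separability).** $\mathcal P$ is the set of distributions on $\{x\in\mathbb R^d:\|x\|\le1\}\times[k]$ for which some $W^*\in\mathbb R^{k\times d}$ with $\|W^*\|_F^2\le kd$ satisfies, almost surely,

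$$(W^*x)_y-(W^*x)_j\ge1\qquad\text{for all }j\ne y.$$

The examples $(x^t,y^t)$ are i.i.d. from an unknown $P\in\mathcal P$. In round $t$ the learner sees $x^t$ and chooses a prediction set $\hat Y^t$ and a query set $\tilde Y^t$, each of size at most $m$. It then receives $b^t=\mathbb I\{y^t\in\tilde Y^t\}$. Its number of mistakes is

$$\hat M_T=\sum_{t=1}^T\mathbb I\{y^t\notin\hat Y^t\}.$$

Our lower bounds allow $\hat Y^t\ne\tilde Y^t$, as in MC-DBF. Our algorithms always take $\hat Y^t=\tilde Y^t$.

**Definition 2 (Learning Time).** An *$s$-bit learner* keeps a state in $\{0,1\}^s$ between rounds. Its two sets are measurable functions of $t$, the state and $x^t$. Its next state is a measurable function of these and the feedback. All these functions may depend on a random seed, which is not charged to memory.

The *learning time* $T^*(m,s)$ is the least $T\ge1$ for which some $s$-bit learner has $\mathbb E\hat M_T\le T/8$ for every $P\in\mathcal P$. We write $T^=(m,s)$ when the sets must have size exactly $m$, as in Batra and Manwani [2021]. Clearly $T^=\ge T^*$.

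We also consider two stronger kinds of feedback.

- *Undiluted feedback:* the learner is told $y^t$ whenever $y^t\in\tilde Y^t$.
- *$Q$-ary feedback:* in place of $\tilde Y^t$, the learner chooses any partition of $[k]$ into at most $Q$ cells, and is told the cell of $y^t$. Diluted feedback is a special case with $Q=2$.

## 3 Proposed Approach

Our algorithms round each coordinate of $x^t$ toward zero to a multiple of $1/(8kd)$. In their analysis we round $W^*$ in the same way. Each rounding increases no norm and loses at most $1/4$ of the margin. So, for the upper bounds, we may assume that all entries have $\mathcal O(\Lambda)$ bits and that the margin is $1/2$.

Fix a set size $r\le k/2$ and put $p=(r-1)/(k-1)\le r/k$.

### 3.1 Learning with the Weight Matrix Alone

Like Banditron and MC-DBF, we use an unbiased estimate of a full-information update. Let $W^1=0$, $\hat y^t=\arg\max_j(W^tx^t)_j$ and $W^{t+1}=W^t+u^t(x^t)^\top$.

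**Lemma 3.** Let $\chi\ge0$ be a fixed function. Suppose that $\mathbb E\|u^t\|^2\le V$ and

$$\mathbb E[u^t\mid\text{past},x^t,y^t]=\chi(x^t,y^t)(\mathbf e_{y^t}-\mathbf e_{\hat y^t}).$$

Then $\sum_{t\le n}\mathbb E\big[\chi(x^t,y^t)\,\mathbb I\{\hat y^t\ne y^t\}\big]\le2\sqrt{kdVn}$.

**Lemma 4.** The hypotheses of Lemma 3 hold in each of the following cases.

(a) $\tilde Y^t$ is a uniformly random $r$-set, and

$$u^t=\frac{k\,b^t}{r(1-p)}\big(\mathbf 1_{\tilde Y^t}-p\mathbf 1\big)-\mathbf e_{\hat y^t}.$$

Here $\chi=1$ and $V=18k$.

(b) We are given $B\le k/r$ classifiers $h_1,\dots,h_B$, at most two of which output any given label. We take $c=h_i(x^t)$ for a uniformly random $i$, let $\tilde Y^t$ be a uniformly random $r$-set containing $c$, and put

$$u^t=B\,\frac{b^t-p}{1-p}\,(\mathbf e_c-\mathbf e_{\hat y^t}).$$

Here $\chi(x,y)=|\{i:h_i(x)=y\}|$ and $V=8B$.

### 3.2 MC-BUF: Multiclass Learning with a Buffer

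Case (b) has a variance smaller by a factor of order $r$, but it needs classifiers that usually include the true label among their outputs. MC-BUF learns them one group of labels at a time, reusing a single buffer. Shrinking the label set before learning is an established idea [Brukhim et al., 2022; Hanneke et al., 2026].

Cover $[k]$ by $B=\lceil k/(2r)\rceil$ groups $J_1,\dots,J_B$ of size $2r$, with each label in at most two groups. Let $\mathcal H_i$ consist of the rules $x\mapsto\arg\max_{j\in J_i}(Wx)_j$, where $W$ lies on the grid above and has entries bounded by $\sqrt{kd}$. Then $\log|\mathcal H_i|\lesssim rd\Lambda$.

Fix a multiset $\mathcal F$ of $\mathcal O(\Lambda)$ $r$-subsets of a $2r$-set. We require that it is closed under complements and that every pair of elements is separated by at least a quarter of its members. Random subsets and their complements have this property, by Hoeffding's inequality and a union bound. We use a copy of $\mathcal F$ in each group.

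> **Algorithm 1: MC-BUF**
>
> Parameters: $\alpha=1/128$, $\;n_0=\lceil\frac4\alpha\log(\max_i|\mathcal H_i|/\alpha)\rceil$, $\;n_1=4n_0B/\alpha$, $\;n_2=32kdB/\alpha^2$.
>
> 1. For $i=1,\dots,B$:
>    - For $n_1$ rounds, play a uniformly random member of $\mathcal F$ inside $J_i$.
>    - Store $(x^t,\tilde Y^t)$ for the first $n_0$ of these rounds that have $b^t=1$.
>    - Find $h_i\in\mathcal H_i$ with $h_i(x^t)\in\tilde Y^t$ for all stored pairs. Keep $h_i$ and erase the pairs.
> 2. Run the update of Lemma 4(b) for a number of rounds drawn uniformly from $\{0,\dots,n_2-1\}$.
> 3. Freeze $W$. From now on, play any $r$-set containing $\arg\max_j(Wx^t)_j$.

The search in Step 1 always succeeds, since $W^*$ gives a consistent rule. It is exhaustive, so it takes little memory but exponential time.

**Lemma 5.** For a new example $(x,y)\sim P$, the probability that no $h_i(x)$ equals $y$ is at most $7\alpha$.

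## 4 Mistake Bound Analysis

All proofs are in the supplementary material.

### 4.1 Upper Bounds

**Theorem 6.** For every $r\le k/2$:

(a) $T^=(r,s)\lesssim k^2d$ whenever $s\ge Ckd\Lambda$.

(b) $T^=(r,s)\lesssim k^2d\Lambda/r$ whenever $s\ge C(kd\Lambda+rd^2\Lambda^2)$.

### 4.2 Lower Bounds

We begin with the limit that applies regardless of memory.

**Proposition 7.** Let $d\ge C\Lambda^6$ and $T\le k^2d/(C\Lambda m)$. For every learner, even with unlimited memory and undiluted feedback, some $P\in\mathcal P$ gives $\mathbb E\hat M_T\ge T/4$.

The memory lower bound needs some intermediate results. Let $K$ be a large absolute constant, and assume that $d\ge K^8\Lambda^6$. Put

$$\mu^2=K\Lambda,\qquad\sigma^2=\frac{\mu^2}d,\qquad\Delta=\frac d{K^3\Lambda^2},\qquad\ell=\Big\lfloor\frac d{K^6\Lambda^5}\Big\rfloor,\qquad L=k\ell.$$

Then $\ell,\Delta\ge K\Lambda$. Fix a deterministic $s$-bit learner with $Q$-ary feedback and a horizon

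$$T\le\frac{k^2d}{K^{11}\Lambda^3\,(Q+s\Lambda^5/d^2)}.\tag{1}$$

Constants hidden by $\lesssim$ do not depend on $K$. The symbol $\varepsilon$ denotes any quantity bounded by $(kd)^{-cK}$ for an absolute $c>0$. Since $K$ is large, a fixed power of $kd$ times $\varepsilon$ is again $\varepsilon$.

**The distribution.** Draw $\theta_1,\dots,\theta_k$ independently from $\gamma=N(0,\sigma^2I_d)$. An example has a uniform label $y$ and $x=\theta_y+g$, where $g\sim N(0,I_d)$. The learner is shown $x/(2\sqrt d)$, or $0$ if that vector has norm above one. We write $\theta_{-j}$ for all the centres except $\theta_j$.

**The transcript.** Split time into blocks of $L$ rounds. There are $N=\lfloor T/L\rfloor\le kd$ complete blocks. In block $\beta$, number the examples $(x_i,y_i)$ by $i=1,\dots,L$, and let $G$ have rows $g_i$. Let $G^\circ$ be an independent standard Gaussian matrix. For a level $\tau\in[0,1]$, put

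$$Z_\tau=\sqrt\tau\,G+G^\circ,\qquad G'=G-\frac{\sqrt\tau}{1+\tau}Z_\tau,\qquad x_i'=\theta_{y_i}+g_i'.$$

The matrix $G'$ is independent of $Z_\tau$ and has i.i.d. $N(0,v)$ entries, where $v=1/(1+\tau)\in[1/2,1]$. Also, $x_i$ is determined by $x'_i$ and $Z_\tau$.

Let $R$ be an independent uniformly random subset of $[L]$. Let $\omega_\beta$ be the learner's state at the end of the block. For a deterministic level $\tau=\tau_\beta$, define

$$O_\beta=\big(Z_{\tau_\beta},\,R,\,(y_i)_{i\in R},\,\omega_\beta\big),\qquad\Pi_\beta=(O_1,\dots,O_\beta).$$

The transcript $\Pi_\beta$ is a proof device and is not shown to the learner. We choose the levels so that knowing $\theta$ hardly changes the estimate of the remaining noise. This use of Gaussian side information follows Eldan [2020] and El Alaoui and Montanari [2022].

**Lemma 8.** The levels can be chosen so that the numbers

$$\eta_\beta=\mathbb E\big\|\mathbb E[G'\mid\theta,\Pi_\beta]-\mathbb E[G'\mid\Pi_\beta]\big\|_F^2$$

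satisfy $\sum_{\beta\le N}\eta_\beta\lesssim kd\Lambda^2$.

**Active labels.** Given $\theta$ and the rest of $\Pi_\beta$, the probability of the state $\omega_\beta$ is an average of Gaussian measures of sets that do not depend on $\theta$. Almost surely it is therefore positive and smooth in $\theta$. The gradient of its logarithm is the $k\times d$ matrix

$$D_\beta=\frac1v\,\mathbb E\Big[\sum_{i=1}^L\mathbf e_{y_i}g_i'^\top\;\Big|\;\theta,\Pi_\beta\Big].\tag{2}$$

Let $h_{\beta,j}$ be the density with respect to $\gamma$ of the law of $\theta_j$ given $(\Pi_\beta,\theta_{-j})$, evaluated at $\theta_j$. Then $h_{0,j}=1$ and $\nabla_{\theta_j}\log h_{\beta,j}=\sum_{\beta'\le\beta}D_{\beta',j}$, where $D_{\beta',j}$ is row $j$ of $D_{\beta'}$.

Start with $\mathcal A_1=[k]$. Obtain $\mathcal A_{\beta+1}$ from $\mathcal A_\beta$ by removing each label $j$, using fresh randomness, with probability

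$$\pi_{\beta,j}=\frac{h_{\beta,j}}{h_{\beta,j}+e^\Delta}.$$

Thus a label stays *active* until the transcript carries about $\Delta$ nats about its centre. The Fisher information of block $\beta$ about the active labels is

$$F_\beta=\sum_j\mathbb E\big[\mathbb I\{j\in\mathcal A_\beta\}\|D_{\beta,j}\|^2\big].$$

Fisher information bounds mutual information through the log-Sobolev inequality [Aras et al., 2019]. The next lemma is a stopped version of this fact.

**Lemma 9.** $\mathbb E\big[k-|\mathcal A_{N+1}|\big]\le\dfrac{4\sigma^2\sum_{\beta\le N}F_\beta+2k}{\Delta}+\varepsilon$.

Next we show that examples with active labels cannot be recognised. Fix $\beta\le N+1$ and $v\in[1/2,1]$. A *fresh example* is a pair $(x',y)$ with $y$ uniform and $x'\sim N(\theta_y,vI)$, independent of everything else given $\theta$. Let $\nu$ be an independent geometric variable with $\mathbb P(\nu=n)=L^n/(L+1)^{n+1}$ for $n\ge0$. A *view* is any function $H$ of $\Pi_{\beta-1}$, of independent randomness including $\nu$, and of $L+\nu$ fresh examples.

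**Lemma 10.** Let $H$ be a view and let $(x',y)$ be a further fresh example.

(a) If $\hat Y$ is a set of at most $k/2$ labels determined by $(H,x')$, then $\mathbb P(y\in\hat Y\cap\mathcal A_\beta)\le5/8+\varepsilon$.

(b) Take a partition into at most $Q$ cells determined by $(H,x')$, and let $\mathcal C$ be the cell of $y$. Put $p_j=\mathbb P\big(y=j\mid H,x',\mathcal C,\mathbb I\{j\in\mathcal A_\beta\}\big)$. Then

$$\sum_j\mathbb E\big[\mathbb I\{j\in\mathcal A_\beta\}\,p_j^2\big]\le\frac{3Q}k+\varepsilon.$$

The central estimate is the following.

**Lemma 11.** $F_\beta\lesssim s+LdQ/k+\ell\eta_\beta$.

The general bound for $s$-bit messages [Barnes et al., 2020] gives only order $\ell s$ here. That order is right for a learner that knows the labels, because it can add up the $\ell$ or so examples of each class before storing them. Lemma 11 removes the factor $\ell$.

**Theorem 12.** Let $d\ge C\Lambda^6$, $Q\ge2$ and

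$$T\le\frac{k^2d}{C\Lambda^3\,(Q+s\Lambda^5/d^2)}.$$

For every $s$-bit learner with $Q$-ary feedback that predicts at most $k/2$ labels per round, some $P\in\mathcal P$ gives $\mathbb E\hat M_T\ge T/4$.

### 4.3 The Tradeoff

**Corollary 13.** Let $d\ge C\Lambda^6$, $s\ge Ckd\Lambda$ and $m_s=\min\{m,1+s/d^2\}$. Then

$$\frac{k^2d}{\Lambda^8m_s}\;\lesssim\;T^*(m,s)\;\lesssim\;\frac{\Lambda^3k^2d}{m_s}.$$

**Corollary 14.** Under the same assumptions:

(a) With undiluted feedback the learning time is $\tilde\Theta(k^2d/m)$. So dilution multiplies it by $\tilde\Theta(m/m_s)$.

(b) With sets of size exactly $m$, we have $T^=(m,s)=\tilde\Theta(k^2d)$ if $s\le d^2$, and $T^=(m,s)=\tilde\Theta(k^2d/m)$ if $s\ge Cmd^2\Lambda^2$.

(c) A learning time of at most $Ak^2d/m$ under diluted feedback requires $s\ge\big(\frac m{CA\Lambda^3}-2\big)d^2/\Lambda^5$.

Lower bounds for i.i.d. data also hold for worst-case sequences. In particular, consider any algorithm that stores only a $k\times d$ matrix with at most $d/k$ bits per entry. For every $m\le k/2$, it makes $\tilde\Omega(k^2d)$ expected mistakes on some separable sequence with $\|W^*\|_F^2\le kd$. At that precision, this covers MC-DBF and every change to its sampling rule or update.

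## 5 Conclusion

Up to logarithmic factors, a learner with $s$ bits can make use of $1+s/d^2$ labels per query and no more. At $m=k/2$, one bit of feedback is nearly as good as the whole label. Achieving this takes about $kd^2$ bits, which is enough to store every example seen during learning.

We have not optimised the logarithms, and the upper bounds assume i.i.d. data. When sets must have size exactly $m$, we determine the learning time at both ends of the range $d^2\le s\le md^2$, but not inside it. We also do not know whether the exhaustive search in MC-BUF can be replaced by a polynomial-time step.

# Supplementary Material

## A Standard Facts

Besides the usual Chernoff and Gaussian tail bounds, we use four facts.

**(F1)** [Gross, 1975]. If a probability measure $P$ has a smooth positive density $h$ with respect to $\gamma=N(0,\sigma^2I)$, then $\mathrm{KL}(P\|\gamma)\le\frac{\sigma^2}2\mathbb E_P\|\nabla\log h\|^2$.

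**(F2)** [Nelson, 1973; Borell, 1982]. Let $\mathsf T_\rho u(x)=\mathbb E\,u(\rho x+\sqrt{1-\rho^2}\,g)$, with $g$ standard Gaussian. Take norms under the standard Gaussian measure. If $u\ge0$, $a>1$ and $\rho^2(a+1)<1$, then

$$\|\mathsf T_\rho u\|_a\le\|u\|_{1+\rho^2(a-1)},\qquad\|\mathsf T_\rho u\|_{-a}\ge\|u\|_{1-\rho^2(a+1)}.$$

**(F3)** [Guo et al., 2005]. Let $G$ be any square-integrable random vector and $Z_\tau=\sqrt\tau G+G^\circ$, with $G^\circ$ an independent standard Gaussian vector. Then

$$I(G;Z_\tau)=\frac12\int_0^\tau\mathbb E\|G-\mathbb E[G\mid Z_t]\|^2\,dt.$$

**(F4)** If $G\sim N(0,vI)$ and $\omega$ takes at most $2^s$ values, then $\mathbb E\|\mathbb E[G\mid\omega]\|^2\le2vs$.

To see (F4), note that for any event $E$ and vector $w$, Jensen's inequality gives $\langle w,\mathbb E[G\mid E]\rangle\le v\|w\|^2/2+\log(1/\mathbb P(E))$. Optimise over $w$ and average over the values of $\omega$.

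## B Proof of Lemma 3

This is the Banditron argument [Kakade et al., 2008]. Let $M$ be the sum to be bounded. The margin gives $\mathbb E\langle W^*,W^{n+1}\rangle\ge M/2$.

Since $\hat y^t$ has the largest score, $\mathbb E\langle W^t,u^t(x^t)^\top\rangle\le0$. Hence $\mathbb E\|W^{n+1}\|_F^2\le nV$. The Cauchy-Schwarz inequality now gives $M/2\le\sqrt{kd\cdot nV}$. ∎

## C Proof of Lemma 4

(a) We have $b^t=1$ with probability $r/k$. Given this, each other label is in $\tilde Y^t$ with probability $p$. So

$$\mathbb E\big[b^t(\mathbf 1_{\tilde Y^t}-p\mathbf 1)\big]=\frac rk(1-p)\,\mathbf e_{y^t}.$$

Also $\|\mathbf 1_{\tilde Y^t}-p\mathbf 1\|^2\le r+kp^2\le2r$ and $p\le1/2$. Hence $\mathbb E\|u^t\|^2\le16k+2\le18k$.

(b) Given $c$, the variable $(b^t-p)/(1-p)$ equals $1$ if $c=y^t$. Otherwise it has mean $0$ and variance $p/(1-p)\le2p$. This gives the stated mean. Since $\chi\le2$ and $pB\le1$,

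$$\mathbb E\|u^t\|^2\le2B^2(2/B+2p)\le8B.\qquad∎$$

## D Proof of Lemma 5

Put $P_i=P(y\in J_i)$ and suppose that $P_i\ge\alpha/B$. Each label of $J_i$ lies in exactly half of $\mathcal F$. So the expected number of positive answers for group $i$ is at least $2n_0$. The buffer therefore fills except with probability $e^{-n_0/4}\le\alpha$.

Imagine continuing this phase indefinitely. The rounds with positive answers are i.i.d. In each of them $(x,y)\sim P(\cdot\mid y\in J_i)$, and the set is uniform among the members of $\mathcal F$ that contain $y$. Any fixed wrong label is left out with probability at least $1/4$.

A rule with conditional error above $\alpha$ is thus consistent with the first $n_0$ such rounds with probability at most $e^{-\alpha n_0/4}\le\alpha/|\mathcal H_i|$. A union bound gives $\mathbb P(y\in J_i,\,h_i(x)\ne y)\le3\alpha P_i$.

If $P_i<\alpha/B$, the same probability is below $\alpha/B$. Sum over $i$ and use $\sum_iP_i\le2$. ∎

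## E Proof of Theorem 6

For (b), run MC-BUF. By Lemmas 3 and 4, the frozen classifier satisfies

$$\mathbb E[\chi\,\mathbb I\{\hat y\ne y\}]\le2\sqrt{8Bkd/n_2}=\alpha.$$

By Lemma 5, its expected error is at most $8\alpha=1/16$. Steps 1 and 2 take at most $T_0=Bn_1+n_2\lesssim k^2d\Lambda/r$ rounds. For $T=16T_0$ we get $\mathbb E\hat M_T\le T_0+T/16=T/8$.

The buffer takes $\mathcal O(n_0d\Lambda)=\mathcal O(rd^2\Lambda^2)$ bits. The rules $h_i$, the family $\mathcal F$ and the counters take $\mathcal O(kd\Lambda)$ bits. So does $W$, whose entries are polynomially bounded rationals with a common denominator of polynomial size.

For (a), omit Step 1, and use Lemma 4(a) in Step 2 with $n_2=72k^2d/\alpha^2$. ∎

## F Proof of Proposition 7

Let $\ell_0=\lfloor d/(K\Lambda)\rfloor$ and $n=k\ell_0$, with $K$ a large constant. Draw points $x_1,\dots,x_n$ uniformly from $\{\pm1/\sqrt d\}^d$, with independent uniform labels $y_i$. Let $P$ be uniform on these pairs, and let $W^*$ have rows $w_j=2\sum_{i:y_i=j}x_i$.

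Except with probability $ke^{-\ell_0/3}$, every label occurs at most $2\ell_0$ times. Given such labels, Hoeffding's inequality shows that

$$\Big|\sum_{i'\ne i,\;y_{i'}=j}\langle x_i,x_{i'}\rangle\Big|\le\frac14\qquad\text{for all }i,j,$$

except with probability $2nk\,e^{-d/(64\ell_0)}$. In that case the margin is at least one, and $\|W^*\|_F^2=2\sum_i\langle w_{y_i},x_i\rangle\le5n\le kd$. So $P\in\mathcal P$ with probability at least $7/8$.

Consider round $t$, and let $i$ be the index drawn in it. Fix the seed, the points, all drawn indices, and all labels except $y_i$. Run the learner with the answer "no" at every earlier visit to $i$. Suppose $y_i$ avoids the query sets of those visits and the prediction set of round $t$. Then the real run agrees with this one and errs in round $t$.

Therefore

$$\mathbb P(y^t\in\hat Y^t)\le\frac mk\Big(1+\frac{t-1}n\Big)\le\frac58\qquad\text{for }t\le\frac{kn}{8m}.$$

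The average number of mistakes is at least $3T/8$. Instances outside $\mathcal P$ contribute at most $T/8$ of this. ∎

## G Proof of Lemma 8

Suppose $\tau_1,\dots,\tau_{\beta-1}$ have been chosen. Put $\mathcal O=(\Pi_{\beta-1},R,(y_i)_{i\in R},\omega_\beta)$ and

$$J(\tau)=I(\theta;Z_\tau\mid\mathcal O),\qquad\eta(\tau)=\mathbb E\big\|\mathbb E[G\mid\mathcal O,\theta,Z_\tau]-\mathbb E[G\mid\mathcal O,Z_\tau]\big\|_F^2\le Ld.$$

The matrix $G^\circ$ is independent of $(G,\theta,\mathcal O)$. Hence $J(\tau)=I(G;Z_\tau\mid\mathcal O)-I(G;Z_\tau\mid\mathcal O,\theta)$. Applying (F3) conditionally to both terms gives $J(\tau)=\frac12\int_0^\tau\eta$. Consequently

$$\int_0^1\frac{\eta(\tau)}{1+J(\tau)}\,d\tau=2\log(1+J(1))\lesssim\Lambda.$$

Choose $\tau_\beta$ with $\eta(\tau_\beta)\lesssim\Lambda(1+J(\tau_\beta))$. Since $G-G'$ is a function of $Z_{\tau_\beta}$, we have $\eta_\beta=\eta(\tau_\beta)$. By the chain rule, $J(\tau_\beta)\le I(\theta;O_\beta\mid\Pi_{\beta-1})$. Summing over blocks,

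$$\sum_\beta\eta_\beta\lesssim\Lambda\big(N+I(\theta;\Pi_N)\big).$$

The transcript is a function of the pairs $(x_i',y_i)$ from all blocks and of independent randomness. Each $x_i'$ has noise variance at least $1/2$, so

$$I(\theta;\Pi_N)\le\frac{kd}2\log(1+2\sigma^2T)\lesssim kd\Lambda.$$

Finally, $N\le kd$. ∎

## H Proof of Lemma 9

Fix $j$ and drop it from $h$ and $\pi$. Let $\beta^*$ be the block after which $j$ is removed, with $\beta^*=\infty$ if $j\in\mathcal A_{N+1}$. Put $\bar\beta=\min\{\beta^*,N\}$ and $M_\beta=\sum_{\beta'\le\beta}D_{\beta',j}$. Given $\theta$, the process $M_\beta$ is a martingale, by (2). Hence

$$f_j:=\mathbb E\|M_{\bar\beta}\|^2=\sum_{\beta\le N}\mathbb E\big[\mathbb I\{j\in\mathcal A_\beta\}\|D_{\beta,j}\|^2\big],\qquad\sum_jf_j=\sum_\beta F_\beta.$$

Consider the stopped record $O=(\beta^*,\Pi_{\bar\beta})$. Its likelihood is that of $\Pi_{\bar\beta}$ times the probabilities of the removal decisions. We have

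$$\nabla_{\theta_j}\log\pi_\beta=(1-\pi_\beta)M_\beta,\qquad\nabla_{\theta_j}\log(1-\pi_\beta)=-\pi_\beta M_\beta.$$

So the gradient in $\theta_j$ of the log-likelihood of $O$ is

$$M_{\bar\beta}+\sum_{\beta\le\bar\beta}\big(\mathbb I\{\beta^*=\beta\}-\pi_\beta\big)M_\beta.$$

The second term is a sum of martingale differences. Its second moment is

$$\sum_{\beta\le N}\mathbb E\big[\mathbb I\{\beta^*\ge\beta\}\pi_\beta(1-\pi_\beta)\|M_\beta\|^2\big]\le\sum_{\beta\le N}\mathbb E\big[\mathbb I\{\beta^*=\beta\}\|M_\beta\|^2\big]\le f_j.$$

The whole gradient therefore has second moment at most $4f_j$. Apply (F1) to the law of $\theta_j$ given $(O,\theta_{-j})$ to get

$$I(\theta_j;O,\theta_{-j})\le2\sigma^2f_j.$$

Let $E=\{\beta^*\le N,\ h_{\beta^*}\ge e^{\Delta/2}\}$. If $\theta_j$ is redrawn from $\gamma$ independently of $(O,\theta_{-j})$, then $E$ has probability at most $e^{-\Delta/2}$, by Markov's inequality. Data processing gives

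$$I(\theta_j;O,\theta_{-j})\ge\mathbb P(E)\,\Delta/2-\log2.$$

A removal with $h_\beta<e^{\Delta/2}$ has probability at most $e^{-\Delta/2}$ in each block. Thus

$$\mathbb P(\beta^*\le N)\le\frac{4\sigma^2f_j+2}{\Delta}+Ne^{-\Delta/2}.$$

Sum over $j$. ∎

## I Proof of Lemma 10

Write $\mathcal A=\mathcal A_\beta$. Let $\varphi$ and $\bar\varphi$ be the densities of $N(0,vI)$ and $N(0,(v+\sigma^2)I)$. For $j,l\in[k]$, possibly equal, put

$$w_{jl}=\mathbb P(j,l\in\mathcal A\mid H),\qquad q_{jl}(x)=\mathbb E\big[\mathbb I\{j,l\in\mathcal A\}\,\varphi(x-\theta_l)\mid H\big].$$

We first construct functions $\tilde q_{jl}$, depending on $H$, such that

$$\tfrac34w_{jl}\bar\varphi\le\tilde q_{jl}\le\tfrac54w_{jl}\bar\varphi,\qquad\mathbb E\|q_{jl}-\tilde q_{jl}\|_{L^1}\le\varepsilon.\tag{3}$$

**Step 1: the posterior density is rarely large.** Define a reference law $\mathbb P^\circ$ as follows. The pair $(\theta_{-l},\Pi_{\beta-1})$ and the independent randomness have their true law. The centre $\theta_l\sim\gamma$ is drawn independently. The $L+\nu$ fresh examples are drawn with $0$ in place of $\theta_l$.

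Under $\mathbb P^\circ$, the centre $\theta_l$ is independent of $H$. The true law of these variables has density $h_{\beta-1,l}\,e^\lambda$ with respect to $\mathbb P^\circ$, where

$$\lambda=\frac1v\sum_{i:\,y_i=l}\Big(\langle\theta_l,x_i'\rangle-\frac{\|\theta_l\|^2}2\Big).$$

Given these variables, $l$ is active with probability at most $e^\Delta/h_{\beta-1,l}$. This follows from the removal rule, and is trivial for $\beta=1$.

Let $f_H$ be the density with respect to $\gamma$ of the measure $\mathbb P(j,l\in\mathcal A,\ \theta_l\in\cdot\mid H)$. Its integral is at most one. Changing measure and applying Markov's inequality,

$$\mathbb P\big(l\in\mathcal A,\ \lambda\le\Delta,\ f_H(\theta_l)>e^{3\Delta}\big)\le e^{2\Delta}\,\mathbb P^\circ\big(f_H(\theta_l)>e^{3\Delta}\big)\le e^{-\Delta}.$$

Let $n_l$ be the number of these fresh examples with label $l$. Except with probability $\varepsilon$, we have $\nu\le K\Lambda L$, $n_l\le4K\Lambda\ell$ and $\|\theta_l\|^2\le2\mu^2$. Given $\theta$ and the labels, $\lambda\sim N(\zeta/2,\zeta)$ with $\zeta=n_l\|\theta_l\|^2/v$. On the event just described, $\zeta\le16K^2\Lambda^2\ell\le\Delta$.

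So $\mathbb P(\lambda>\Delta)\le\varepsilon+e^{-\Delta/8}$, and therefore

$$\mathbb E\int f_H\,\mathbb I\{f_H>e^{3\Delta}\}\,d\gamma\le\varepsilon.\tag{4}$$

**Step 2: noise flattens a bounded density.** Put

$$f^\circ=f_H\mathbb I\{f_H\le e^{3\Delta}\},\qquad w^\circ=\int f^\circ d\gamma,\qquad q^\circ(x)=\int f^\circ(\vartheta)\varphi(x-\vartheta)\,d\gamma(\vartheta).$$

By (4), $\mathbb E\|q_{jl}-q^\circ\|_{L^1}=\mathbb E(w_{jl}-w^\circ)\le\varepsilon$. We claim that clipping $q^\circ$ to the interval $[\frac34w^\circ\bar\varphi,\frac54w^\circ\bar\varphi]$ changes it by at most $\varepsilon$ in $L^1$. This is immediate if $w^\circ<e^{-\Delta}$.

Otherwise $u=f^\circ/w^\circ$ has mean one and is at most $e^{4\Delta}$. Writing $u^p=u\cdot u^{p-1}$, we obtain

$$\|u\|_p\le e^{4\Delta(p-1)}\quad(p\ge1),\qquad\|u\|_p\ge e^{-8\Delta(1-p)}\quad(\tfrac12\le p\le1).$$

After both variables are rescaled to standard Gaussians, $q^\circ/(w^\circ\bar\varphi)$ equals $\mathsf T_\rho u$, where $\rho^2=\sigma^2/(v+\sigma^2)\le2\sigma^2$. Take $a=K\Lambda$, so that $\Delta\rho^2a\le2/K$. By (F2),

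$$\|\mathsf T_\rho u\|_a\le e^{8/K}\le1.1,\qquad\|\mathsf T_\rho u\|_{-a}\ge e^{-32/K}\ge0.9.$$

By Markov's inequality, the clipping costs at most $\frac54(1.1/1.25)^a+(0.75/0.9)^a\le\varepsilon$. Adding $(w_{jl}-w^\circ)\bar\varphi$ to the clipped function gives (3).

**Step 3: part (a).** By (3),

$$\mathbb P(y\in\hat Y\cap\mathcal A)=\frac1k\,\mathbb E\int\sum_{j\in\hat Y(H,x)}q_{jj}(x)\,dx\le\frac12\cdot\frac54+\varepsilon.$$

**Step 4: part (b).** Let $\mathcal C_j=\mathcal C_j(H,x)$ be the cell containing $j$. On the event that $j\in\mathcal A$ and $y=j$, Bayes' rule gives

$$p_j=\frac{q_{jj}(x')}{\sum_{l\in\mathcal C_j}\mathbb E[\mathbb I\{j\in\mathcal A\}\varphi(x-\theta_l)\mid H]\big|_{x=x'}}\le\frac{q_{jj}(x')}{\sum_{l\in\mathcal C_j}q_{jl}(x')}.$$

Hence, with the convention $0/0=0$,

$$\mathbb E[\mathbb I\{j\in\mathcal A\}p_j^2]=\mathbb E[\mathbb I\{j\in\mathcal A,\,y=j\}p_j]\le\frac1k\,\mathbb E\int\frac{q_{jj}^2}{\sum_{l\in\mathcal C_j}q_{jl}}\,dx.$$

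The integrand has partial derivatives of absolute value at most one in each $q_{jl}$. So we may replace $q$ by $\tilde q$ at a cost of $\varepsilon$. As $(5/4)^2/(3/4)\le3$, the right side is at most

$$\frac3k\,\mathbb E\int\bar\varphi(x)\,\frac{w_{jj}^2}{\sum_{l\in\mathcal C_j}w_{jl}}\,dx+\varepsilon.$$

For fixed $H$ and $x$, the Cauchy-Schwarz inequality gives

$$w_{jj}^2\le\Big(\sum_{l\in\mathcal C_j}w_{jl}\Big)\,\mathbb E\Big[\frac{\mathbb I\{j\in\mathcal A\}}{|\mathcal C_j\cap\mathcal A|}\;\Big|\;H\Big].$$

The last factors sum to at most one over each cell, and hence to at most $Q$ over all $j$. ∎

## J Proof of Lemma 11

Fix $\beta$. Write $\Xi_i=\mathbf e_{y_i}g_i'^\top$ and $I_j=\mathbb I\{j\in\mathcal A_\beta\}$. A subscript $j$ on a matrix denotes its row $j$. Put

$$U=\mathbb E\Big[\sum_{i\in R}\Xi_i\;\Big|\;\theta,\Pi_\beta\Big],\qquad U'=\mathbb E\Big[\sum_{i\notin R}\Xi_i\;\Big|\;\theta,\Pi_\beta\Big].$$

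By (2), $vD_\beta=U+U'$. The proof is a decoupling argument. We show that the two halves nearly agree, that $U$ hardly depends on $\theta$, and that $U'$ is small on active rows once $\theta$ is averaged out.

**Step 1: the two halves nearly agree.** Let

$$a_i=\mathbb E[g_i'\mid\theta,\Pi_{\beta-1},Z_{\tau_\beta},y_1,\dots,y_L,\omega_\beta].$$

Given all these variables except $\omega_\beta$, the entries of $G'$ are i.i.d. $N(0,v)$. So (F4) gives $\sum_i\mathbb E\|a_i\|^2\le2s$.

The signs $\xi_i=2\mathbb I\{i\in R\}-1$ are independent of these variables and of $G'$. Hence $U-U'$ is a conditional expectation of $\sum_i\xi_i\mathbf e_{y_i}a_i^\top$. Jensen's inequality gives

$$\mathbb E\|U-U'\|_F^2\le\sum_i\mathbb E\|a_i\|^2\le2s.\tag{5}$$

**Step 2: the labelled half hardly depends on $\theta$.** Let $\bar U=\mathbb E[U\mid\Pi_\beta]$. The labels in $R$ belong to the transcript, so

$$U_j-\bar U_j=\sum_{i\in R,\;y_i=j}\big(\mathbb E[g_i'\mid\theta,\Pi_\beta]-\mathbb E[g_i'\mid\Pi_\beta]\big).$$

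Except with probability $ke^{-\ell/3}\le\varepsilon$, each of these sums has at most $2\ell$ terms. The exceptional event contributes $\varepsilon$, since the fourth moments are polynomial in $kd$. By the Cauchy-Schwarz inequality,

$$\mathbb E\|U-\bar U\|_F^2\le2\ell\eta_\beta+\varepsilon.\tag{6}$$

**Step 3: averaging out $\theta$.** Let $V_j=\mathbb E[\sum_{i\notin R}\Xi_{i,j}\mid\Pi_\beta,I_j]$. Given $(\theta,\Pi_\beta)$, the indicator $I_j$ is independent of the examples in the block. Thus $V_j=\mathbb E[U_j'\mid\Pi_\beta,I_j]$.

Conditional expectation is the best approximation in $L^2$, so $\mathbb E\|U_j'-V_j\|^2\le\mathbb E\|U_j'-\bar U_j\|^2$. Write

$$vD_{\beta,j}=2V_j+2(U_j'-V_j)+(U_j-U_j').$$

Then (5) and (6) give

$$F_\beta\lesssim s+\ell\eta_\beta+\varepsilon+\sum_j\mathbb E\big[I_j\|V_j\|^2\big].\tag{7}$$

**Step 4: the unlabelled half is small.** A later example can change the posterior of the earlier noise. We control this effect by comparing it with the effect of one more labelled example.

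Fix $j$. Let $\mathcal G_0$ be generated by $(\Pi_{\beta-1},Z_{\tau_\beta},R,I_j)$. Obtain $\mathcal G_i$ from $\mathcal G_{i-1}$ by adding $x_i'$, the feedback of round $i$, and $y_i$ if $i\in R$. Let $\Gamma_n$ be the first $n$ terms of a separate sequence of fresh examples with noise variance $v$. Define

$$X_i=I_j\sum_{i'\le i,\;i'\notin R}\Xi_{i',j},\qquad\Phi(i,n)=\mathbb E\big\|\mathbb E[X_i\mid\mathcal G_i,\Gamma_n]\big\|^2.$$

The pair $(\Pi_\beta,I_j)$ is $\mathcal G_L$-measurable. Therefore $\mathbb E[I_j\|V_j\|^2]\le\Phi(L,n)$ for every $n$.

Decompose $\mathbb E[X_i\mid\mathcal G_i,\Gamma_n]=\mathbb E[X_{i-1}\mid\mathcal G_{i-1},\Gamma_n]+\delta+\delta'$, where

$$\delta=\mathbb E[X_{i-1}\mid\mathcal G_i,\Gamma_n]-\mathbb E[X_{i-1}\mid\mathcal G_{i-1},\Gamma_n],\qquad\delta'=\mathbb E[X_i-X_{i-1}\mid\mathcal G_i,\Gamma_n].$$

Both $\delta$ and $\delta'$ have mean zero given $(\mathcal G_{i-1},\Gamma_n)$. Thus

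$$\Phi(i,n)\le\Phi(i-1,n)+2\mathbb E\|\delta\|^2+2\mathbb E\|\delta'\|^2.$$

The information added in $\mathcal G_i$ is determined by $\mathcal G_{i-1}$ and $(x_i',y_i)$. Jointly with $(X_{i-1},\mathcal G_{i-1},\Gamma_n)$, this pair has the same law as term $n+1$ of the separate sequence. Hence

$$\mathbb E\|\delta\|^2\le\Phi(i-1,n+1)-\Phi(i-1,n).$$

Now take $n=\nu$. Put $\Psi_i=\mathbb E\,\Phi(i,\nu)$, and let $c_{ij}$ be the resulting value of $\mathbb E\|\delta'\|^2$. Since $\mathbb P(\nu=n)=(1+1/L)\,\mathbb P(\nu=n+1)$, we have $\mathbb E\,\Phi(i-1,\nu+1)\le(1+1/L)\Psi_{i-1}$. Therefore

$$\Psi_i\le(1+2/L)\Psi_{i-1}+2c_{ij}.$$

As $\Psi_0=0$, it follows that

$$\mathbb E[I_j\|V_j\|^2]\le\Psi_L\le2e^2\sum_{i=1}^Lc_{ij}.\tag{8}$$

It remains to bound $c_{ij}$. Let $H$ consist of $\nu$, $\Gamma_\nu$ and the variables generating $\mathcal G_{i-1}$ other than $I_j$. This is a view, it is the same for all $j$, and $(x_i',y_i)$ is a further fresh example.

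If $i\in R$ then $\delta'=0$. Otherwise the conditioning in $\delta'$ is exactly that of Lemma 10(b). The conditional Cauchy-Schwarz inequality gives

$$c_{ij}\le\mathbb E\big[I_j\,p_j\,\mathbb I\{y_i=j\}\|g_i'\|^2\big]\le2d\,\mathbb E[I_jp_j^2]+\varepsilon,$$

where we split according to whether $\|g_i'\|^2\le2d$. By Lemma 10(b), $\sum_jc_{ij}\lesssim dQ/k$. Substituting into (8) and then into (7) proves the lemma. ∎

## K Proof of Theorem 12

Take $C=K^{11}$, so that (1) holds, and fix the learner's seed. We have $N\le T/L$ and $1/L\le2K^6\Lambda^5/(kd)$. By Lemmas 8 and 11,

$$\sum_\beta F_\beta\lesssim\frac{K^6Td}k\Big(Q+\frac{s\Lambda^5}{d^2}\Big)+\ell kd\Lambda^2\lesssim\frac{kd^2}{K^5\Lambda^3}.$$

Since $\sigma^2/\Delta=K^4\Lambda^3/d^2$, Lemma 9 gives $\mathbb E[k-|\mathcal A_{N+1}|]\lesssim k/K$.

Consider a round $t\le T$, lying in block $\beta\le N+1$. Its label is uniform and independent of $\mathcal A_\beta$, so $\mathbb P(y^t\notin\mathcal A_\beta)\lesssim1/K$. Apply Lemma 10(a) with $v=1$, and with $H$ consisting of $\Pi_{\beta-1}$ and the earlier examples of the block. For large $K$,

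$$\mathbb P(y^t\in\hat Y^t)\le\frac58+\mathcal O(1/K)+\varepsilon\le\frac{11}{16}.$$

So $\mathbb E\hat M_T\ge5T/16$ on average over $\theta$. This holds for each seed, and hence also on average over seeds.

It remains to pass to a distribution in $\mathcal P$. Call $\theta$ *good* if $\frac34\mu^2\le\|\theta_j\|^2\le2\mu^2$ for all $j$, and $|\langle\theta_j,\theta_l\rangle|\le\mu^2/4$ for all $j\ne l$. This fails with probability $\varepsilon$.

For good $\theta$ and $j\ne y$, the variable $\langle\theta_y-\theta_j,x\rangle$ is Gaussian given $y$. Its mean is at least $\mu^2/2$ and its variance is at most $5\mu^2$. So, except with probability $\varepsilon$, an example satisfies

$$\|x\|\le2\sqrt d\qquad\text{and}\qquad\langle\theta_y-\theta_j,x\rangle\ge\mu^2/4\quad\text{for all }j\ne y.$$

Let $P_\theta$ be the law of $(x/(2\sqrt d),y)$ conditioned on this event. The matrix with rows $8\sqrt d\,\theta_j/\mu^2$ separates $P_\theta$ with margin one. Its squared norm is at most $128kd/\mu^2\le kd$, so $P_\theta\in\mathcal P$.

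The conditioning changes the law of $T$ examples by at most $T\varepsilon$ in total variation, which is again $\varepsilon$. Hence some good $\theta$ gives $\mathbb E\hat M_T\ge T/4$ under $P_\theta$. ∎

## L Proof of Corollaries 13 and 14

The lower bound in Corollary 13 combines Proposition 7 with Theorem 12 for $Q=2$.

For the upper bound, let $C_0$ be the constant in Theorem 6, and put

$$r=\min\Big\{m,\Big\lfloor\frac{s}{2C_0d^2\Lambda^2}\Big\rfloor\Big\}.$$

If $r\ge1$, then $m_s\lesssim r\Lambda^2$, and Theorem 6(b) applies. If $r=0$, then $m_s\lesssim\Lambda^2$, and we use Theorem 6(a) with sets of size one.

For Corollary 14(a), play uniformly random $m$-sets and use $u^t=\frac km b^t(\mathbf e_{y^t}-\mathbf e_{\hat y^t})$. This can be computed from undiluted feedback, and it satisfies Lemma 3 with $\chi=1$ and $V=2k/m$. The proof of Theorem 6(a) then gives learning time $\mathcal O(k^2d/m)$ with $\mathcal O(kd\Lambda)$ bits. Proposition 7 is the matching lower bound.

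Part (b) follows from $T^=\ge T^*$ and Theorem 6 with $r=m$. Part (c) is Theorem 12 with $Q=2$, solved for $s$. ∎
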